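# Robust State Estimation against Sparse Integrity Attacks: A Proof by One Exchange

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the estimator of Han, Mo and Xie, which fuses the local estimates of $m$ homogeneous sensors by $L_1$-penalized least squares. Their main result is that an attacker who controls $p$ sensors can cause only bounded damage if $2p<m$, and can cause unbounded damage if $2p>m$. We prove both statements directly from the definition of the estimator, by comparing an optimal solution with one explicit competitor. The comparison needs only the triangle inequality and the nonnegativity of a square. For $2p<m$ it also gives their upper bound on the damage, with a necessary correction of one index. For the case $2p=m$, which they left open, we show that robustness depends on how ties between minimizers are broken.

## 1. Introduction

A cyber-physical system relies on sensors that cannot all be guarded, so its estimator may receive forged data. The Kalman filter is linear and offers no protection: one forged report can move its output arbitrarily far. Han, Mo and Xie [1] split the filter into $m$ local estimates and replaced their average by the solution of a convex program. They showed that the resulting estimator withstands any attack on fewer than half of the sensors, and fails when more than half can be attacked.

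This article concerns the proof of that result. We show that a few lines of algebra on the program itself are enough.

*Related Work*: The proof in [1] eliminates the auxiliary variables through the KKT conditions and differentiates the resulting loss. It then finds the limits of the directional derivatives and makes the convergence uniform by Dini's theorem. Sufficiency, necessity and the damage bound each receive a separate argument. The companion paper [2] treats general convex losses by a similar limiting method. Li et al. [3] study a weighted version with heterogeneous sensors, and bound its error in terms of order statistics and subgradients.

In statistics, the loss of [1] is Huber's loss [4] in each coordinate; see [5] for this well-known equivalence. The threshold one half is the classical breakdown point of location M-estimators with an odd, monotone and bounded score [6, 7]. Ke and Avella Medina [8] recently characterized the exact finite-sample sensitivity of such estimators through the score equation. That equation also gives the shortest earlier proof we know for the estimator of [1], in four steps:

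1. Solve the inner minimization to obtain Huber's piecewise formula.
2. Check that this function is differentiable and compute its clipped derivative.
3. Write the first-order optimality condition.
4. Observe that a majority of saturated terms cannot be cancelled by the remaining terms.

A derivative-free approach uses the triangle inequality, as Lopuhaä and Rousseeuw [9] did for the geometric median and Bako [10] did for a class of norm-like losses. Applied here, it first bounds the loss above and below in terms of the $L_1$ norm. It then controls the error by a sum of benign residuals, so the order-statistic bound of [1] needs a further argument.

The contribution of this work is the proof, as the threshold and the idea that a majority outweighs the rest are classical. We keep the count in step 4 and replace steps 1–3 by the inequality $(w-\lambda/2)^2\ge0$. As in [9, 10], we compare the optimum with a competitor. Our competitor also reassigns the auxiliary variables, so the loss never has to be computed, differentiated or approximated. The comparison uses no convex analysis and no limit, and it yields sufficiency, necessity and the damage bound together. It is specific to the estimator of [1], and we do not claim the greater generality of the other works above.

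Section 2 states the problem, and Section 3 contains the whole proof of the main result. Section 4 treats performance, Section 5 gives an example, and Section 6 concludes.

*Notations*: We write $u[j]$ for entry $j$ of a vector $u$, $\|u\|_q$ for its $L_q$ norm, and $\|u\|=\|u\|_2$. The sensors are indexed by $\mathcal S=\{1,\dots,m\}$, and $\mathcal J^c=\mathcal S\setminus\mathcal J$. The symbols $\lfloor\cdot\rfloor$ and $\lceil\cdot\rceil$ are the usual floor and ceiling.

## 2. Problem Setup

The model and the definitions in this section are those of [1].

### 2.1 System Model

A linear Gaussian system with state in $\mathbb R^n$ is observed by $m$ identical sensors. Its steady-state Kalman estimate is an average
$$
\hat x_{KF}=\frac1m\sum_{i\in\mathcal S}\tilde x_i ,
$$
where the local estimate $\tilde x_i\in\mathbb R^n$ is computed from the measurements of sensor $i$. Fusion is performed separately at each time, so we fix one instant. The dynamics and the noise play no further role, and $\tilde x=(\tilde x_1,\dots,\tilde x_m)$ may be any point of $\mathbb R^{mn}$.

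### 2.2 Attack Model

The estimator receives the reports $z_i=\tilde x_i+a_i$, where the attacker chooses $a=(a_1,\dots,a_m)$. Fix an integer $p$ with $0\le p\le m$.

**Definition 1 ($(p,m)$-sparse attack).** An attack $a$ is $(p,m)$-sparse if $a_i\ne0$ for at most $p$ indices $i$. We write $\mathcal A$ for the set of these attacks.

**Definition 2 (Robustness).** An estimator $g:\mathbb R^{mn}\to\mathbb R^n$ is robust if for every $\tilde x$ there is a finite $\mu(\tilde x)$ such that
$$
\|g(\tilde x+a)-g(\tilde x)\|\le\mu(\tilde x)\qquad\text{for all }a\in\mathcal A .
$$

**Definition 3 (Translation invariance).** An estimator $g$ is translation invariant if $g(z_1+u,\dots,z_m+u)=g(z)+u$ for all $z$ and all $u\in\mathbb R^n$.

### 2.3 A Robust Estimator

Fix $\lambda>0$. The estimator explains each report as a common state $\hat x$, plus a noise $w_i$, plus a suspected attack $v_i$:
$$
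\begin{aligned}
\underset{\hat x,\,w,\,v}{\text{minimize}}\quad&\sum_{i\in\mathcal S}\bigl(\|w_i\|_2^2+\lambda\|v_i\|_1\bigr)\\
\text{subject to}\quad&z_i=\hat x+w_i+v_i,\qquad i\in\mathcal S .
\end{aligned}\tag{1}
$$
Minimizing over $w$ and $v$ first gives the equivalent form $\min_{\hat x}\sum_iF(z_i-\hat x)$ analyzed in [1], where $F(u)=\min_v(\|u-v\|_2^2+\lambda\|v\|_1)$. We work only with (1).

Let $X(z)$ be the set of optimal $\hat x$. It is nonempty and compact, because the cost is continuous and has compact sublevel sets on the feasible set. It may contain several points. Unless stated otherwise, $g$ is **any** map with $g(z)\in X(z)$ for all $z$.

## 3. Robust Analysis

Both conditions follow from one fact: up to $\lambda/2$, the estimate obeys every bound that a majority of the reports obey.

**Lemma 1 (Majority rule).** *Let $\hat x\in X(z)$, $b\in\mathbb R$ and $1\le j\le n$.*

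*(i) If $z_i[j]\ge b$ for more than $m/2$ sensors, then $\hat x[j]\ge b-\lambda/2$.*

*(ii) If $z_i[j]\le b$ for more than $m/2$ sensors, then $\hat x[j]\le b+\lambda/2$.*

*Proof.* Reversing all signs turns (i) into (ii), so we prove (i). Let $(\hat x,w,v)$ solve (1). We will change only $j$th entries, so we omit $[j]$ and ignore the cost of the other entries.

Let $\mathcal J=\{i:z_i\ge b\}$, and suppose that $\delta=b-\lambda/2-\hat x>0$. Exchange the solution for the feasible point
$$
\hat x'=\hat x+\delta=b-\frac\lambda2,\qquad
(w_i',v_i')=\begin{cases}(\lambda/2,\ z_i-b),&i\in\mathcal J,\\[2pt](w_i,\ v_i-\delta),&i\in\mathcal J^c.\end{cases}\tag{2}
$$
For $i\in\mathcal J^c$, the cost rises by at most $\lambda\delta$, by the triangle inequality. For $i\in\mathcal J$, we have $0\le z_i-b=w_i+v_i-\lambda/2-\delta$, so the new cost is
$$
\frac{\lambda^2}{4}+\lambda(z_i-b)
=w_i^2-\Bigl(w_i-\frac\lambda2\Bigr)^2+\lambda v_i-\lambda\delta
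\ \le\ w_i^2+\lambda|v_i|-\lambda\delta .
$$
The total cost therefore falls by at least $(|\mathcal J|-|\mathcal J^c|)\lambda\delta>0$, which contradicts optimality. $\square$

**Remark 1.** Any sensor can absorb a shift $\delta$ of the estimate at a price of at most $\lambda\delta$. A sensor whose report remains at least $\lambda/2$ ahead of the shifted estimate saves at least $\lambda\delta$. This is a finite version of the balance of forces described in [1].

Applying the lemma to the benign sensors gives sufficiency.

**Theorem 1 (Sufficient condition).** *If $2p<m$, then $g$ is robust.*

*Proof.* Let $M=\|\tilde x\|_\infty$ and $a\in\mathcal A$. At least $m-p>m/2$ reports are unchanged and have all entries in $[-M,M]$. Lemma 1 gives
$$
\|g(\tilde x+a)\|_\infty\le M+\lambda/2 .\tag{3}
$$
This includes the case $a=0$, so we may take $\mu(\tilde x)=\sqrt n\,(2M+\lambda)$. $\square$

Applying it to the malicious sensors gives necessity.

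**Theorem 2 (Necessary condition).** *If $2p>m$, then $g$ is not robust. In fact, the damage is unbounded at every $\tilde x$.*

*Proof.* Let $p$ sensors report a vector with first entry $b$. Lemma 1 gives $g(z)[1]\ge b-\lambda/2$, and $b$ is arbitrary. $\square$

This completes the proof of the main result of [1]. The next statement shows that neither theorem extends to $2p=m$ for all $g$. Its second part is the classical equivariance bound on breakdown points [6, 9].

**Proposition 1 (Boundary case).** *Let $2p=m$.*

*(i) If $g(z)$ is always a point of least Euclidean norm in $X(z)$, then $g$ is robust.*

*(ii) If $g$ is translation invariant, then it is not robust. This applies when $g(z)$ is the lexicographically smallest point of $X(z)$.*

*Proof.* (i) Let $M=\|\tilde x\|_\infty$, $a\in\mathcal A$ and $\hat x=g(\tilde x+a)$. Suppose that $\hat x[j]<-M-\lambda/2$, and make the exchange (2) with $b=-M$. Every unchanged report belongs to $\mathcal J$, so $|\mathcal J|\ge|\mathcal J^c|$ and the cost does not rise. Since $|\hat x[j]|$ decreases, we obtain a minimizer of smaller norm, a contradiction. The case $\hat x[j]>M+\lambda/2$ is symmetric. Hence (3) holds, and robustness follows as before.

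(ii) Split the sensors into two groups of size $p$. Let $a$ add $u$ to each report in the first group, and let $a'$ subtract $u$ from each report in the second. Both attacks lie in $\mathcal A$, and translation invariance gives $g(\tilde x+a)-g(\tilde x+a')=u$. Robustness would imply $\|u\|\le2\mu(\tilde x)$ for every $u$, which is impossible. Finally, adding $u$ to all reports translates $X(z)$ by $u$, so the lexicographic choice is translation invariant. $\square$

## 4. Performance Analysis

We now recover the two deterministic performance guarantees of [1]. They are not needed for Section 3.

### 4.1 Without attacks

The following is [1, Lemma 2], with its $L_1$ hypothesis relaxed to $L_\infty$. See [3, Theorem 2] for a weighted analogue.

**Lemma 2.** *If $\|\tilde x_i-\hat x_{KF}\|_\infty\le\lambda/2$ for all $i$, then $g(\tilde x)=\hat x_{KF}$.*

*Proof.* Put $d_i=\tilde x_i-\hat x_{KF}$, so that $\sum_id_i=0$. At any feasible point of (1) with $z=\tilde x$, the vector $w_i+v_i-d_i=\hat x_{KF}-\hat x$ does not depend on $i$. Hence $\sum_id_i^\top(w_i+v_i-d_i)=0$, and the cost equals
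$$
\sum_i\|d_i\|^2+\sum_i\|w_i-d_i\|^2+\sum_i\bigl(\lambda\|v_i\|_1-2d_i^\top v_i\bigr).
$$
The last two sums are nonnegative, and both vanish at the feasible point $(\hat x_{KF},d,0)$. They therefore vanish at every optimum. There $w_i=d_i$ and $v_i=\hat x_{KF}-\hat x$, so the last sum is $m\lambda\|\hat x_{KF}-\hat x\|_1=0$. $\square$

### 4.2 Under attacks

Assume $2p<m$ and put $r=\lceil m/2\rceil-p\ge1$. Let $\underline\theta_j$ and $\overline\theta_j$ be the $r$th smallest and the $r$th largest of the $m$ numbers $\tilde x_i[j]-g(\tilde x)[j]$, counted with multiplicity.

**Theorem 3 (Damage bound).** *If $2p<m$, then for every $a\in\mathcal A$ and every $j$,*
$$
\underline\theta_j-\frac\lambda2\ \le\ g(\tilde x+a)[j]-g(\tilde x)[j]\ \le\ \overline\theta_j+\frac\lambda2 .\tag{4}
$$
*Consequently,*
$$
\|g(\tilde x+a)-g(\tilde x)\|_1\le\sum_{j=1}^n\max\Bigl(\bigl|\underline\theta_j-\tfrac\lambda2\bigr|,\ \bigl|\overline\theta_j+\tfrac\lambda2\bigr|\Bigr).\tag{5}
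$$

*Proof.* At least $m-r+1$ sensors satisfy $\tilde x_i[j]\ge g(\tilde x)[j]+\underline\theta_j$. At least $m-r+1-p=\lfloor m/2\rfloor+1$ of their reports are unchanged, so Lemma 1(i) gives the lower bound in (4). The upper bound is symmetric. Taking absolute values and summing over $j$ gives (5). $\square$

**Remark 2.** Inequality (5) is [1, Theorem 3] with one index corrected. The count used in [1] equals $r$ under the convention stated there, that the floor of $t$ is the largest integer less than $t$. However, the printed definition selects the entry with that many *other* entries at or below it (respectively, at or above it). For distinct entries this is rank $r+1$, and the bound is then false, as the next section shows. Including the entry itself in the count gives rank $r$.

## 5. A Numerical Example

Take $n=1$, $m=3$, $p=1$, $\lambda=1$ and $\tilde x=(-10,0,10)$, so that $r=1$. Two local estimates are at least $0$ and two are at most $0$. Lemma 1 therefore gives $|g(\tilde x)|\le1/2$.

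Suppose the attacker changes the first report to $10$. Two reports now equal $10$, so $g(z)\ge9.5$ and the damage is at least $9$. Theorem 3 bounds the damage of every attack in $\mathcal A$ by $10.5+|g(\tilde x)|\le11$. Rank $r+1$ would select the middle entry and give the false bound $0.5+|g(\tilde x)|\le1$.

## 6. Concluding Remarks

A single exchange in the program (1) shows that, in each coordinate, the estimate lies within $\lambda/2$ of any interval containing a strict majority of the reports. A benign majority gives robustness and the damage bound, and a malicious majority gives failure. When exactly half of the sensors can be attacked, the tie-breaking rule decides. The exchange relies on the cost being a sum over sensors and coordinates, so weighted costs that couple the sensors, as in [3], are outside its scope.
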